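# Publishing Frequent Keyword Sets of a Search Log: The Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine can privately publish every keyword that enough users have typed, and "enough" need not depend on the size of the log. We ask what happens for *sets* of keywords. Suppose that each of $U$ users holds at most $m$ keywords, and that we must publish all frequent keyword sets and no set that nobody holds.

We first show that the frequency threshold must now depend on $U$ or be exponential in $m$. For $\epsilon=1$ and $\delta=2^{-m}$, the best threshold that an $(\epsilon,\delta)$-indistinguishable algorithm can offer for all $U$ is $2^{m/2}$, up to factors polynomial in $m$. We then determine the dependence for long histories. If $\epsilon\le1$, $(m/\epsilon)^4\le U\le 1/\delta$ and $m\ge\ln U\ln(1/\delta)$, the optimal threshold is
$$\Theta\Big(m^{3/2}\sqrt{\ln U\,\ln(1/\delta)}\,/\,\epsilon\Big).$$
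The upper bound comes from a new algorithm for answering arbitrary counting queries with relative error.

## 1 Introduction

*You shall know a word by the company it keeps.* — J. R. Firth.

Much of the value of a search log lies in which keywords occur together. Götz, Machanavajjhala, Wang, Xiao and Gehrke [10] and Korolova et al. [17] showed how to publish the frequent items of a log privately. Their algorithm, called ZEALOUS in [10], adds noise to the count of each item that occurs and keeps the items that clear a threshold. Götz et al. propose it for frequent itemsets as well. Their experiments also show why itemsets matter: ZEALOUS gives poor coverage in query substitution because it loses frequent phrase pairs that are spread over rare query pairs.

A user with $m$ keywords, however, holds $2^m$ itemsets. Treating them as unrelated items gives a threshold of about $2^m$ with Laplace noise, or $2^{m/2}$ with better noise. But these itemsets are highly redundant. How much of the exponential cost does the redundancy remove?

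General results on counting queries give a partial answer. The PREM algorithm of Ghazi et al. [8], run on the frequent keywords, yields a threshold of $m^{3/2}/\epsilon$ times powers of $\ln U$ and $\ln(1/\delta)$. Bun, Ullman and Vadhan [3] show that *estimating* all marginals of $m$ attributes takes $m^{3/2}$ users, up to logarithmic factors. These results suggest the exponent $3/2$. They do not say whether merely listing the frequent itemsets is equally hard, or whether the dependence on $U$ is real.

In this paper we answer both questions. We begin with two negative results. The first is the lower bound stated in the abstract, whose factor $\sqrt{\ln U}$ already appears for pairs of keywords. The second shows that in very large logs the redundancy among itemsets saves at most a factor polynomial in $m$.

We then describe Algorithm BANDS, which matches the first lower bound up to a constant factor. It fits a synthetic log by multiplicative updates. The number of updates may grow with the log, but we arrange that no single user takes part in many of them. Our results concern what privacy permits: BANDS takes time $U^{O(m)}$, and we have not optimized constants.

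Section 2 gives definitions, Section 3 the negative results, and Section 4 the algorithm. We then discuss related work and other applications. The two longer proofs are in the appendix.

## 2 Preliminaries

### 2.1 Search Logs

A *history* is a set of at most $m$ keywords. A *search log* $S=(S_1,\dots,S_U)$ consists of $U$ histories. The vocabulary has at least $mU$ keywords and may be infinite. An *itemset* $T$ is a set of keywords, and its *frequency* is $f_T=|\{u:T\subseteq S_u\}|$. Two logs are *neighbors* if they differ in one history.

### 2.2 Disclosure Limitations

**Definition 1 (indistinguishability [6]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-indistinguishable if, for all neighbors $S,S'$ and all events $E$,
$$\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta .$$

This is now usually called approximate differential privacy. Probabilistic differential privacy implies it [10], so our negative results hold for that notion too. Throughout, $0<\epsilon\le1$, $0<\delta\le1/2$, $U\ge2$, and
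$$L=\ln(1/\delta).$$
For logs that differ in $g$ histories, iterating Definition 1 gives
$$\Pr[\mathcal A(S)\in E]\le e^{g\epsilon}\big(\Pr[\mathcal A(S')\in E]+\delta/\epsilon\big).\tag{1}$$

### 2.3 Utility Measures

**Definition 2 (threshold).** An output is *correct* for threshold $\tau$ and size $s$ if it contains every itemset with $|T|\le s$ and $f_T\ge\tau$, and no itemset with $f_T=0$. Let $\tau^*_s$ be the least positive integer $\tau$ for which some $(\epsilon,\delta)$-indistinguishable algorithm is correct with probability at least $2/3$ on every log.

The case $s=m$ asks for all frequent itemsets. The requirement is weak, since it asks for no counts and says nothing about frequencies between $1$ and $\tau-1$. Our algorithm will also estimate every frequency.

We write
$$V=s\ln(em/s).$$
A history contains at most $e^V$ itemsets of size at most $s$, and $V=m$ when $s=m$. Our tight bounds concern the range
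$$(m/\epsilon)^4\le U\le1/\delta,\qquad L\ln U\le m.\tag{2}$$
For example, if $\epsilon=1$ and $\delta=U^{-2}$, this allows every $U$ from $m^4$ to $e^{\sqrt{m/2}}$.

## 3 Negative Results

Both negative results use a Poisson form of the fingerprinting identity [7, 23]. The *arcsine law* has density $1/(\pi\sqrt{p(1-p)})$ on $(0,1)$. For a bit $e$ put
$$\psi(p,e)=\frac{e-p}{\sqrt{p(1-p)}},$$
and put $\psi(p,e)=0$ for $p\in\{0,1\}$. If $e$ is Bernoulli($p$), then $\psi(p,e)$ has mean zero and second moment at most one.

**Lemma 1.** *Fix finitely many bits $e_u$ and numbers $c_u\ge0$. Given $p\in[0,1]$, let the $N_u$ be independent Poisson variables with means $\Lambda_u=c_up$ if $e_u=1$ and $\Lambda_u=c_u(1-p)$ otherwise. Let $o\in[0,1]$ be a randomized function of $(N_u)$, and let $G(p)$ be its mean. If $p$ has the arcsine law, then*
$$\mathbb E\Big[o\sum_u(N_u-\Lambda_u)\,\psi(p,e_u)\Big]=\frac{G(1)-G(0)}{\pi}.$$

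*Proof.* The function $G$ is continuous on $[0,1]$. Differentiating the Poisson likelihood gives, for $0<p<1$,
$$G'(p)=\mathbb E\Big[o\sum_u(N_u-\Lambda_u)\frac{e_u-p}{p(1-p)}\ \Big|\ p\Big].$$
Multiply by $\sqrt{p(1-p)}$ and integrate against the arcsine density. All terms are integrable because $\Lambda_u|\psi(p,e_u)|\le c_u$. ∎

### 3.1 The Threshold Grows with the Log

**Theorem 1.** *In the range (2), for $3\le s\le m$,*
$$\tau_s^*=\Omega\big(V\sqrt{mL\ln U}/\epsilon\big).$$
*Moreover, $\tau_2^*=\Omega(\sqrt{mL\ln U}/\epsilon)$.*

The rationale is as follows. In a large log we can give the users public *addresses* made of about $\ln U$ keywords. Pairing a secret keyword with an address keyword reveals something about one address bit of its holders. A user with $m$ secret keywords is thus exposed through $m\ln U$ pairs, and these exposures are orthogonal. Further keywords let one itemset select any subset of about $V$ groups of users, which multiplies the threshold by $V$. The proof is in Appendix A.1.

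### 3.2 Impossibility of a Polynomial Threshold for All Logs

**Theorem 2.** *Let $m$ be sufficiently large and $\delta\le2^{-m}$. For all $U$ that are sufficiently large in terms of $m$,*
$$\tau_m^*>\frac1{200}\binom{m}{\lfloor m/2\rfloor}^{1/2}.$$

Here the histories are cliques of a huge random weighted hypergraph. The half-size subsets of a history then behave like unrelated items. The proof, in Appendix A.2, uses only that each individual itemset is treated correctly with probability $2/3$. It therefore also covers the per-item accuracy guarantee that [10] proves for ZEALOUS.

## 4 Achieving the Optimal Threshold

We state the algorithm for general counting queries. The input $S$ consists of $U$ records from a finite universe $X$. For $C\subseteq X$, let $h(C)$ be the number of records in $C$. The queries form a family $\mathcal Q$ of subsets of $X$, and each $x\in X$ lies in at most $M\ge1$ of them.

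Given a relative error $\zeta\in(0,1]$, set
$$\kappa=1+\zeta,\qquad a=\tfrac17\ln\kappa,\qquad H=\ln\big((U+1)|X|\big),\qquad \eta=\frac{\ln(U+1)}{2H},$$
$$B=\lfloor3H\eta/a\rfloor+1,\qquad K=3H/a^2,\qquad R=\lceil3UK/a\rceil,$$
$$L'=\ln\frac2\delta,\qquad\lambda=\frac{\epsilon}{20\sqrt{(K+L')L'}},\qquad\theta=3+\frac1\lambda\ln\frac{16BR}{\delta}.$$
Note that $a<1/10$, $\eta\le1/2$ and $B=O(\zeta^{-1}\ln U)$.

The algorithm keeps a *mass* $\mu(x)$ and a *lag* $\ell(x)$ for each $x\in X$. For $b=1,\dots,B$, the current $b$-th *band* is
$$X_b=\{x:\ (b-1)a/\eta\le\ell(x)+H<ba/\eta\}.$$
A *cell* is a set $q\cap X_b$ with $q\in\mathcal Q$. The *gains* from raising and from lowering a cell $C$ are
$$g_{+1}(C)=h(C)-\kappa\mu(C),\qquad g_{-1}(C)=\mu(C)/\kappa-h(C).$$
A *move* is a pair $(q,\sigma)$ with $q\in\mathcal Q$ and $\sigma\in\{-1,0,1\}^B\setminus\{0\}$. It *touches* the cells $q\cap X_b$ with $\sigma_b\ne0$, and their elements.

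**Algorithm BANDS** for Counting Queries with Relative Error

**Input:** Records $S$, queries $\mathcal Q$, parameters $\epsilon,\delta,\zeta$

1. Set $\mu(x)=1/|X|$ and $\ell(x)=0$ for all $x$.
2. Give the option *stop* weight $MR$. Give each move $(q,\sigma)$ with $h(q)+\mu(q)\ge1$ the weight
$$\prod_{b:\,\sigma_b\ne0}\exp\big(\lambda(g_{\sigma_b}(q\cap X_b)-\theta)\big).$$
3. Draw one option with probability proportional to its weight. If it is *stop*, go to Step 6.
4. Simultaneously, for each touched cell $q\cap X_b$ and each $x$ in it, set
$$\mu(x)\gets e^{\sigma_ba}\mu(x),\qquad\ell(x)\gets\ell(x)-\sigma_ba+a^2.$$
5. If fewer than $R$ draws have been made, return to Step 2.
6. Publish $\hat\mu$, the restriction of $\mu$ to the union of the bands.

The state is a function of the *transcript*, the sequence of options drawn. If $x$ has been touched $j$ times, then
$$\ell(x)=a^2j-\ln\big(|X|\mu(x)\big).\tag{3}$$
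A large lag thus marks an element that has been touched often and has gained little mass.

The bands protect such elements. Ordinary multiplicative weights makes progress on average, so an unlucky record can be touched again and again for the benefit of others. BANDS requires an update to help each band that it touches. One draw serves all bands at once, so the cost of selecting a query is paid only once.

### 4.1 Progress Analysis

Call a move *sound for $S$* if each cell it touches has gain at least $2$ under $S$, in the chosen direction. These gains are then at least $1$ under every neighbor $S'$. In particular, the move is offered in Step 2 under both inputs.

**Lemma 2.** *Suppose that every cell touched so far had nonnegative gain under $S$. Then every record of $S$ lies in a band and has been touched at most $K$ times. If all moves so far were sound for $S$, then also $\mu(X)\le1+UK$, and fewer than $R$ moves have been made.*

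*Proof.* Consider the potential
$$\Psi=\sum_x e^{\eta\ell(x)}\Big(h(x)+\frac{\eta}{1-\eta}\,\mu(x)\Big).$$
Initially $\Psi\le U+1$. We show that it never increases.

Raising a cell multiplies its $h$-terms by $e^{-\eta a(1-a)}$ and its $\mu$-terms by at most $e^{(1-\eta)a(1+a)}$. Lowering it multiplies them by $e^{\eta a(1+a)}$ and by at most $e^{-(1-\eta)a(1-a)}$, respectively. Here we used $\eta\le1-\eta$. For $0<\gamma\le1$ and $a\le1/10$,
$$1-e^{-\gamma a(1-a)}\ge\gamma ae^{-3a},\qquad e^{\gamma a(1+a)}-1\le\gamma ae^{3a}.$$
On a cell $C$, the factor $e^{\eta\ell(x)}$ lies in some interval $[\omega,e^a\omega]$. Hence raising $C$ changes $\Psi$ by at most
$$\omega\eta a\big(e^{4a}\mu(C)-e^{-3a}h(C)\big),$$
and lowering $C$ changes it by at most
$$\omega\eta a\big(e^{4a}h(C)-e^{-3a}\mu(C)\big).$$
Since $\kappa=e^{7a}$, the relevant quantity is nonpositive when the gain is nonnegative.

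Thus every record $x$ of $S$ satisfies $e^{\eta\ell(x)}\le U+1$, that is, $\ell(x)\le2H$. A raised cell ends with mass at most $h(C)\le U$, so $\ln(|X|\mu(x))\le H$ at all times. Equation (3) now gives $\ell(x)\ge-H$ and $j\le3H/a^2=K$. The bands cover all lags in $[-H,2H]$, which proves the first claim.

Raising $C$ adds mass at most $h(C)$, the number of records touched. So the total mass ever added is at most $UK$. At most $UK$ moves touch a record. Any other sound move only lowers cells, each of mass at least $2$, and so removes mass at least $2(1-e^{-a})\ge a$. The number of moves is therefore at most $UK+(1+UK)/a<R$. ∎

Fix $S$, and let $S'$ be $S$ or a neighbor. The *ideal run* on $S'$ is the run in which every draw is conditioned on being *stop* or a move that is sound for $S$. By Lemma 2, it always ends with *stop*.

**Lemma 3.** *The transcripts of the real and ideal runs on $S'$ are within total variation distance $\delta/8$.*

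*Proof.* Consider a state reached by moves that are sound for $S$. The number of queries offered in Step 2 is at most $M(U+\mu(X))\le MR$. So if we assign weight $1$ to the pair $(q,0)$ for each offered query, these pairs together weigh no more than *stop*.

An unsound move touches a cell whose gain under $S'$ is less than $3$. Reset the corresponding entry of $\sigma$ to zero. The unsound move weighs at most $e^{\lambda(3-\theta)}$ times as much as the resulting pair, and each pair results from at most $2B$ moves. Hence an unsound move is drawn with probability at most $2Be^{\lambda(3-\theta)}=\delta/(8R)$. Couple the two runs over their at most $R$ draws. ∎

### 4.2 Indistinguishability Analysis

**Theorem 3.** *BANDS is $(\epsilon,\delta)$-indistinguishable.*

*Proof.* Let $S'$ arise from $S$ by replacing the record $x$ with $x'$. We first compare the two ideal runs, which have the same possible transcripts. By Lemma 2, applied to $S$ and to $S'$, at most $2K$ moves in such a transcript touch $x$ or $x'$.

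Condition on the past and consider one draw of the ideal run on $S$. Let $I$ indicate that the drawn option touches $x$ or $x'$. Let $z$ be the logarithm of the ratio of its weights under $S$ and $S'$, so that $|z|\le2\lambda I$. The log-likelihood ratio of this draw is
$$Y=z+\ln\mathbb E e^{-z}.$$
Put $t=2L'/\epsilon\ge1$ and $y=2\lambda t=\frac15\sqrt{L'/(K+L')}$. Then $|tz-5y^2I|\le2yI\le1$. Using $e^r\le1+r+r^2$ for $|r|\le1$, we obtain
$$\mathbb E e^{tz-5y^2I}\le\exp\big(t\,\mathbb Ez-y^2\,\mathbb EI\big),\qquad(\mathbb Ee^{-z})^t\le\exp\big(-t\,\mathbb Ez+y^2\,\mathbb EI\big).$$
Multiplying gives $\mathbb Ee^{tY-5y^2I}\le1$. Iterating over the draws and applying Markov's inequality,
$$\Pr\Big[\sum Y>\epsilon\Big]\le e^{-t\epsilon+10Ky^2}\le e^{-L'}=\delta/2.$$
So the ideal runs satisfy the inequality of Definition 1 with $(\epsilon,\delta/2)$. By Lemma 3, passing to the real runs adds at most $(1+e^\epsilon)\delta/8<\delta/2$. ∎

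### 4.3 Utility Analysis

**Theorem 4.** *With probability at least $1-\delta$, every $q\in\mathcal Q$ satisfies*
$$h(q)\le(1+\zeta)\hat\mu(q)+\alpha,\qquad\hat\mu(q)\le(1+\zeta)(h(q)+\alpha),$$
*where $\alpha=B\theta+\lambda^{-1}\ln(2MR^2/\delta)$. Thus*
$$\alpha=O\left(\frac{\sqrt{(H\zeta^{-2}+L)L}}{\epsilon}\Big(\ln M+\frac{\ln U}{\zeta}\ln\frac{UH}{\zeta\delta}\Big)\right).$$

*Proof.* Consider the ideal run on $S$. Whenever some sound move has weight at least $2MR^2/\delta$, the run stops at that draw with probability at most $\delta/(2R)$. So with probability at least $1-\delta/2$, no such move exists in the final state.

Fix $q$ and a direction $i\in\{-1,+1\}$. If some cells $q\cap X_b$ have $g_i>\theta$, then moving exactly these cells in direction $i$ is sound. The bound on its weight gives
$$\sum_b\big(g_i(q\cap X_b)-\theta\big)_+\le\lambda^{-1}\ln(2MR^2/\delta),$$
which also holds if there are no such cells. Hence $\sum_bg_i(q\cap X_b)\le\alpha$. All records lie in bands, so the two directions give the two inequalities. Lemma 3 transfers the conclusion to the real run. ∎

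### 4.4 Publishing Frequent Itemsets

**Theorem 5 (Optimal Threshold).** *In the range (2),*
$$\tau_s^*=O\big((V+L\ln U)\sqrt{mL\ln U}/\epsilon\big).$$
*Consequently $\tau_s^*=\Theta(V\sqrt{mL\ln U}/\epsilon)$ whenever $s\ge3$ and $V\ge L\ln U$. In particular,*
$$\tau_m^*=\Theta\big(m^{3/2}\sqrt{\ln U\,\ln(1/\delta)}/\epsilon\big).$$

*Proof.* We first shrink the vocabulary using ZEALOUS with Gaussian noise, as in [9]. Let $\nu=C\sqrt{mL}/\epsilon$ and $t=C\sqrt L$ for a large constant $C$. Add $N(0,\nu^2)$ noise to the count of each keyword that occurs. Let $W$ contain those whose noisy count exceeds $1+\nu t$.

On the keywords that occur in both of two neighboring logs, this is the Gaussian mechanism [6] with $\ell_2$-sensitivity at most $\sqrt{2m}$. Each log has at most $m$ other keywords, and each of them enters $W$ with probability at most $e^{-t^2/2}$. As $m\le U\le1/\delta$, this step is $(\epsilon/2,\delta/2)$-indistinguishable. We always have $|W|\le mU$. With probability at least $1-\delta/2$, the set $W$ contains every keyword of frequency above $1+2\nu t=O(\sqrt m\,L/\epsilon)$.

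Now run BANDS with parameters $(\epsilon/2,\delta/2)$ and $\zeta=1$ on the records $S_u\cap W$. The universe consists of the subsets of $W$ of size at most $m$, so $|X|\le(eU)^m$ and $H=O(m\ln U)$. The queries are $q_T=\{x\in X:T\subseteq x\}$ for $T\subseteq W$ with $|T|\le s$. Thus $h(q_T)=f_T$ and $\ln M\le V$. By (2), Theorem 4 gives
$$\alpha=O\big((V+L\ln U)\sqrt{mL\ln U}/\epsilon\big).$$

Publish $T$ if $\hat\mu(q_T)>2\alpha$. With probability at least $1-\delta$, no itemset of frequency zero is published, and every itemset of size at most $s$ and frequency above $\max(5\alpha,1+2\nu t)$ is published. Privacy follows by composition. The matching lower bound is Theorem 1. ∎

### 4.5 Separation Result

Dagan and Kur [5, Theorem 1.1] show that $k$ counts of sensitivity one can be released $(\epsilon,\delta)$-indistinguishably by adding i.i.d. noise whose magnitude is always at most $\rho=O(\sqrt{kL}/\epsilon)$, provided $L\le k/(\log^2k\,\log^4\log k)$. If neighboring logs differ in at most $k$ counts, then publishing the items with noisy count above $\rho$ has threshold $O(\rho)$ for every $U$. Take $k=2m$ for keywords and $k=2^{m+1}$ for itemsets, and compare with Theorems 1 and 2.

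**Corollary 1 (Separation Result).** *Let $m$ be sufficiently large.*

1. *In the range (2), if $L\le m/\ln^3m$, then $\tau_2^*/\tau_1^*=\Omega(\sqrt{\ln U})$.*
2. *For $\epsilon=1$, $\delta=2^{-m}$ and all sufficiently large $U$,*
$$\Omega\big(2^{m/2}m^{-1/4}\big)\le\tau_m^*\le O\big(2^{m/2}m^{1/2}\big).$$

## 5 Related Work

Bhaskar et al. [2] and Li et al. [18] privately publish a prescribed number of top itemsets. Zeng et al. [24] study private frequent itemset mining and identify long transactions as its main obstacle. We know of no earlier matching bounds for the threshold of Definition 2, and of no earlier proof that it must depend on the number of users.

The closest algorithmic work is PREM [8], which showed that counting queries can be answered with relative error and polylogarithmic additive error. BANDS shares its basis in private multiplicative weights [14] and selects queries by the exponential mechanism, as in [13]. Charging a user only for the rounds that touch her goes back to Gupta et al. [12]; see also [4, 16]. Ignoring queries with no support follows the choosing mechanism [1]. Updating level sets separately is reminiscent of multicalibration [15]. The new ingredients are the lag, the joint selection over bands, and the potential of Lemma 2, which bounds the participation of every record.

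Our lower bounds use the arcsine law of Tardos [23] and the fingerprinting method [3, 7]. Like Peter et al. [21], we need accuracy only at the two extreme biases. Duplicating users to gain $\sqrt L/\epsilon$ is due to Steinke and Ullman [22]. Combining fingerprinting with a shattered set of groups is due to Bun et al. [3], and Liberty et al. [19] use shattering by itemsets for space lower bounds. Appendix A.2 uses a standard counting argument for quasirandom hypergraphs (see, e.g., [11]). The new ingredients are the address and clique constructions, which turn additional users into additional exposure for each user.

## 6 Beyond Search Logs

Our results apply unchanged to market baskets or to combinations of diagnoses. Theorems 3 and 4 also hold for every finite family of counting queries, with $M\le|\mathcal Q|$. Suppose that $|X|\ge\max(U,1/\delta)$ and $\ln|\mathcal Q|\ge\zeta^{-1}\ln U\,\ln(UH/(\zeta\delta))$. Then BANDS has relative error $\zeta$ and additive error
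$$O\left(\frac{\sqrt{\ln|X|\,\ln(1/\delta)}\;\ln|\mathcal Q|}{\zeta\epsilon}\right).$$
The bound of [8] multiplies this expression by further powers of $\ln U$ and $\ln(1/\delta)$. For constant $\zeta$, our expression is the number of records that private multiplicative weights needs merely to reach additive error $\zeta U$, a number that is optimal in general [20].

## 7 Conclusions

We determined, up to a constant factor, the threshold at which all frequent itemsets of long histories can be published. Unlike the threshold for single keywords, it grows with the number of users, and it eventually becomes exponential in the history length.

Three questions remain open. For very short itemsets, our bounds differ by a factor of up to $L\ln U$. We have not determined the threshold between the range (2) and the very large logs of Theorem 2. Finally, we do not know whether the optimal threshold can be reached in time polynomial in $U$ and $2^m$.

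## References

[1] A. Beimel, K. Nissim, and U. Stemmer. Private learning and sanitization: Pure vs. approximate differential privacy. In *RANDOM*, 2013.

[2] R. Bhaskar, S. Laxman, A. Smith, and A. Thakurta. Discovering frequent patterns in sensitive data. In *KDD*, 2010.

[3] M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In *STOC*, 2014.

[4] E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In *NeurIPS*, 2023.

[5] Y. Dagan and G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.

[6] C. Dwork, K. Kenthapadi, F. McSherry, I. Mironov, and M. Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

[7] C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

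[8] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva. PREM: Privately answering statistical queries with relative error. In *COLT*, 2025.

[9] S. Gopi, P. Gulhane, J. Kulkarni, J. H. Shen, M. Shokouhi, and S. Yekhanin. Differentially private set union. In *ICML*, 2020.

[10] M. Götz, A. Machanavajjhala, G. Wang, X. Xiao, and J. Gehrke. Publishing search logs – a comparative study of privacy guarantees. arXiv:0904.0682.

[11] W. T. Gowers. Hypergraph regularity and the multidimensional Szemerédi theorem. *Annals of Mathematics*, 166, 2007.

[12] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. In *SODA*, 2010.

[13] M. Hardt, K. Ligett, and F. McSherry. A simple and practical algorithm for differentially private data release. In *NIPS*, 2012.

[14] M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. In *FOCS*, 2010.

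[15] Ú. Hébert-Johnson, M. Kim, O. Reingold, and G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. In *ICML*, 2018.

[16] H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In *COLT*, 2021.

[17] A. Korolova, K. Kenthapadi, N. Mishra, and A. Ntoulas. Releasing search queries and clicks privately. In *WWW*, 2009.

[18] N. Li, W. Qardaji, D. Su, and J. Cao. PrivBasis: Frequent itemset mining with differential privacy. *PVLDB*, 5(11), 2012.

[19] E. Liberty, M. Mitzenmacher, J. Thaler, and J. Ullman. Space lower bounds for itemset frequency sketches. In *PODS*, 2016.

[20] X. Lyu and K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In *STOC*, 2025.

[21] N. Peter, E. Tsfadia, and J. Ullman. Smooth lower bounds for differentially private algorithms via padding-and-permuting fingerprinting codes. arXiv:2307.07604.

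[22] T. Steinke and J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[23] G. Tardos. Optimal probabilistic fingerprint codes. *J. ACM*, 55(2), 2008.

[24] C. Zeng, J. F. Naughton, and J.-Y. Cai. On differentially private frequent itemset mining. *PVLDB*, 6(1), 2012.

## A Appendix

Symbols introduced in each proof are local to it.

### A.1 Proof of Theorem 1

Condition (2) bounds $m$, $L$ and $1/\epsilon$ in terms of $U$. Since $\tau_s^*\ge1$, we may therefore assume that $U$ exceeds a large constant. Put
$$r=\lfloor m/8\rfloor,\qquad\Delta=\lfloor(\ln U)/64\rfloor,\qquad d=r2^\Delta,$$
$$b=\sqrt{r\Delta/L},\qquad n=\lfloor b/2000\rfloor,\qquad g=\lfloor L/(4\epsilon)\rfloor.$$
By (2), $r\ge4L\Delta$, so $b\ge2\Delta$. In particular, $n$ and $g$ are large.

**Selectors.** For $s\ge3$, let $s'=\min(s-2,\lfloor m/4\rfloor)$, $t=\lfloor\log_2(m/(2s'))\rfloor$ and $v=s't$. Then $v=\Omega(V)$. There will be $v$ groups of users, split into $s'$ batches of $t$ groups.

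For each subset of each batch, create a keyword held by the groups in that subset and by all groups outside the batch. This uses $s'2^t\le m/2$ keywords. For every $A\subseteq[v]$, choosing one such keyword per batch gives an itemset $T_A$ held by exactly the groups in $A$. For $s=2$, take $v=1$ and $T_{\{1\}}=\emptyset$.

Suppose that some algorithm has threshold $\tau\le gnv/1000$. We derive a contradiction. This proves the theorem, since $gn=\Omega(\sqrt{mL\ln U}/\epsilon)$.

**The random log.** A *block* consists of $g$ users with identical histories. Each group has $n$ blocks for each address in $\{0,1\}^\Delta$. A block $u$ with address $e_u$ holds the address keyword $k_i$ if and only if $e_{ui}=1$. This takes $vng2^\Delta\le(m^2/\epsilon)\sqrt U\le U$ users. All other histories are empty.

There are $d$ further *secret* keywords. For each group $j$, secret keyword $x$ and $i\in[\Delta]$, draw an independent bias $p_{jxi}$. It equals $0$ with probability $0.45$, equals $1$ with probability $0.45$, and otherwise has the arcsine law. For each block $u$ of group $j$, draw independent Poisson variables $N_{ux}$ with means
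$$\Lambda_{ux}=\prod_{i:\,e_{ui}=1}p_{jxi}\prod_{i:\,e_{ui}=0}(1-p_{jxi}).$$
Thus $\Lambda_{ux}$ is the probability of $e_u$ under the product distribution with biases $(p_{jxi})_i$.

Block $u$ holds $x$ if $N_{ux}\ge1$. If this would give it more than $2r$ secret keywords, it *overflows* and holds none. Every history then has at most $m/2+\Delta+2r\le m$ keywords.

We have $\mathbb E\Lambda_{ux}=2^{-\Delta}$, and different secret keywords are independent. By a Chernoff bound, some block overflows with probability at most $Ue^{-r/3}$. This tends to zero as $U$ grows, because $m\ge\ln^2U$.

**Decoding.** Fix $(x,i)$. Let $\hat A$ be a largest set $A\subseteq[v]$ that is empty or for which $T_A\cup\{x,k_i\}$ is not published, with ties broken by a fixed rule. Put $o_{jxi}=\mathbf 1[j\notin\hat A]$, and let $G_j(p)$ be its mean when $p_{jxi}$ is set to $p$.

Let $J_0$, $J_1$ and $J_*$ be the sets of groups whose bias $p_{jxi}$ is $0$, $1$ and arcsine, respectively. Let $c_j$ count the blocks of group $j$ that hold both $x$ and $k_i$, and let $F=\{j\in J_1:c_j<n/4\}$.

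Given the biases, the number of blocks of group $j$ with $N_{ux}\ge1$ is a sum of independent indicators with mean at least $n/2$. If $j\in J_1$, all these blocks hold $k_i$. Hence
$$\mathbb E|F|\le v\big(e^{-n/16}+Ue^{-r/3}\big)\le0.001v.$$

Put $\Xi=|\hat A\cap J_0|-|\hat A\cap J_1|$. Always $\Xi\ge-|J_1|$. If the output is correct, then $|\hat A|\ge|J_0|$, because $c_j=0$ on $J_0$. A correct output also gives $g\sum_{j\in\hat A}c_j<\tau$, so $|\hat A\cap J_1|\le0.004v+|F|$. In that case
$$\Xi\ge|J_0|-|J_*|-0.008v-2|F|.$$
The output is correct with probability at least $2/3$ on each log, so
$$\mathbb E\,\Xi\ge\big(\tfrac23\cdot0.45-\tfrac13\cdot0.45-0.1-0.008-0.002\big)v=0.04v.$$
On the other hand, $\mathbb E\,\Xi=0.45\sum_j(G_j(1)-G_j(0))$.

**Accuracy forces a large score.** For a block $u$ of group $j$, define
$$\phi_{ux}=\sum_io_{jxi}\,\psi(p_{jxi},e_{ui}),\qquad Z=\sum_{u,x}(N_{ux}-\Lambda_{ux})\,\phi_{ux}.$$
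Apply Lemma 1 to each bias, conditionally on the other biases and on the event that it is arcsine. This gives
$$\mathbb EZ\ge d\Delta\cdot\frac{0.1}{\pi}\cdot\frac{0.04v}{0.45}\ge\frac{vd\Delta}{400}.\tag{4}$$

**Clipping.** Let $\tilde\phi_{ux}$ be $\phi_{ux}$ clipped to $[-b,b]$, and let $\tilde Z_u=\sum_x(N_{ux}-\Lambda_{ux})\tilde\phi_{ux}$.

Let $Q=\sum_{i\le\Delta}|\psi(p_i,e_i)|$, where the $p_i$ are independent biases as above and the $e_i$ are independent Bernoulli($p_i$) bits. Then $\mathbb EQ\le\Delta\le b/2$ and $\operatorname{Var}Q\le\Delta$. Since $(y-b/2)_+\le y^2/(2b)$, we get $\mathbb E(Q-b)_+\le\Delta/(2b)$.

Now use $|\phi_{ux}|\le\sum_i|\psi(p_{jxi},e_{ui})|$ and $\mathbb E\big[|N_{ux}-\Lambda_{ux}|\ \big|\ \text{biases}\big]\le2\Lambda_{ux}$. Summing over blocks and secret keywords,
$$\mathbb E\Big|Z-\sum_u\tilde Z_u\Big|\le2vnd\;\mathbb E(Q-b)_+\le\frac{vnd\Delta}{b}.\tag{5}$$

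**Privacy forces a small score.** Let $\sigma_u^2=\sum_x\Lambda_{ux}\tilde\phi_{ux}^2$. Under the product distribution on addresses, the functions $\psi(p_{jxi},e_i)$ are orthogonal and have norm at most one. So for every choice of biases and every output,
$$\sum_u\sigma_u^2\le\sum_{u,x}\Lambda_{ux}\phi_{ux}^2\le vnd\Delta.\tag{6}$$

Put $Y_u=\tilde Z_u/b-\sigma_u^2/b^2$. Let $Y_u'$ be the same function of the biases, the $N_{ux}$ and the output, except that the algorithm is run with the secret keywords of block $u$ deleted. Given the biases, that output is independent of $(N_{ux})_x$.

A Poisson variable $N$ with mean $\Lambda$ satisfies $\ln\mathbb Ee^{y(N-\Lambda)}\le\Lambda y^2$ for $|y|\le1$. Hence $\mathbb Ee^{Y_u'}\le1$ and $\Pr[Y_u'>L]\le\delta$. Apply (1) conditionally on all biases and Poisson variables. Since $\delta^{1/4}\le\epsilon/m$,
$$\Pr[Y_u>L]\le\delta^{-1/4}(\delta+\delta/\epsilon)\le2\sqrt\delta.$$
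Also $Y_u\le\sum_x(N_{ux}+\Lambda_{ux})$, a sum of independent terms whose second moment is at most $4r^2+5r\le9r^2$. By Cauchy–Schwarz,
$$\mathbb EY_u\le L+3\sqrt2\,r\,\delta^{1/4}\le2L.$$

There are $vn2^\Delta=vnd/r$ blocks, and $L=r\Delta/b^2$. With (6) we obtain
$$\sum_u\mathbb E\tilde Z_u\le2Lb\,\frac{vnd}{r}+\frac{vnd\Delta}{b}=\frac{3vnd\Delta}{b}.$$
Adding (5) gives $\mathbb EZ\le4vnd\Delta/b\le vd\Delta/500$. This contradicts (4). ∎

### A.2 Proof of Theorem 2

Put $k=\lfloor m/2\rfloor$, $D=\binom mk$ and $n=\sqrt D/200$. Suppose that some algorithm has threshold at most $n$. We use an integer $q$ and any $U\ge q^m$. Asymptotic notation refers to $q\to\infty$ with $m$ fixed, and is uniform in $U$ and in the algorithm. The letters $I,J,K$ denote $k$-subsets of $[m]$.

**The random log.** The keywords are the pairs in $[m]\times[q]$. Identify $y\in[q]^m$ with the history $\{(i,y_i)\}_{i\le m}$, and its restriction $y_I$ with an itemset. For each of the $Dq^k$ such itemsets $T$, draw an independent arcsine $p_T$ and put $w_T=2p_T$. Draw independent Poisson variables $N_y$ with means
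$$\Lambda_y=nq^{k-m}\prod_Iw_{y_I}.$$
Reserve one user for each $y$. Her history is $y$ if $N_y\ge1$. All other histories are empty. Note that $\mathbb E\sum_y\Lambda_y=nq^k$.

**Accuracy forces a large score.** Let $o_T$ indicate that $T$ is published. If $p_T$ is set to $0$, then $f_T=0$, so $\mathbb Eo_T\le1/3$.

Now set $p_T=1$, where $T\in[q]^I$. For $y,y'\supseteq T$, the means $\Lambda_y$ and $\Lambda_{y'}$ are independent whenever $y$ and $y'$ differ in every coordinate outside $I$. Hence $\sum_{y\supseteq T}\Lambda_y\to2n$ in probability. Since also $\max_y\Lambda_y\to0$, the frequency $f_T$ tends in law to Poisson($2n$). For large $m$ and $q$ this gives $\mathbb Eo_T\ge0.64$.

Write $\psi_T=\psi(p_T,1)$. Lemma 1 yields
$$\mathbb E\sum_y(N_y-\Lambda_y)\sum_Io_{y_I}\psi_{y_I}\ge\frac{Dq^k}{11}.\tag{7}$$

**Clipping and centering.** Let $\phi_T=o_T\min(\psi_T,\sqrt D)$. We have $\mathbb E[w_T\psi_T^2]=1$ and $(\psi_T-\sqrt D)_+\le\psi_T^2/(4\sqrt D)$. So replacing $o_T\psi_T$ by $\phi_T$ in (7) loses at most
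$$Dq^k\cdot\frac{2n}{4\sqrt D}=\frac{Dq^k}{400}.$$

Define $F_I:[q]^I\to[0,1]$ by $F_I(T)=w_T\phi_T$. Let $E_i$ be the operator that averages over coordinate $i$, and put
$$F_I^\circ=\prod_{i\in I}(1-E_i)\,F_I,\qquad\bar F_I=F_I-F_I^\circ.$$
The function $\bar F_I$ is an orthogonal projection of $F_I$, so its mean square is at most one. It is also a signed sum of fewer than $2^k$ functions with values in $[0,1]$, each depending on a proper subset $P$ of $I$. For such $P$, Cauchy–Schwarz gives
$$\mathbb E\sum_{z\in[q]^P}\Big|\sum_{y:\,y_P=z}(N_y-\Lambda_y)\Big|\le\sqrt{q^{|P|}\cdot nq^k}=o(q^k).$$
Therefore $\Phi(y)=\sum_I\big(\phi_{y_I}-\bar F_I(y_I)\big)$ satisfies
$$\mathbb E\sum_y(N_y-\Lambda_y)\Phi(y)\ge\Big(\frac1{11}-\frac1{400}-o(1)\Big)Dq^k.\tag{8}$$

**The terms of $\Phi$ are nearly orthogonal.** With probability $1-o(1)$, the following holds for every $K$ and all functions $f_i:[q]^K\to[-1,1]$, $i\in K$, such that $f_i$ does not depend on coordinate $i$:
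$$\Big|\operatorname*{avg}_{z\in[q]^K}(w_z-1)\prod_{i\in K}f_i(z)\Big|\le q^{-1/3}.$$
Indeed, by multilinearity it suffices to check the $2^{kq^{k-1}}$ choices with values $\pm1$. By Hoeffding's inequality, each fails with probability at most $2\exp(-q^{k-2/3}/2)$.

On this event, consider an average over $y\in[q]^m$ of a product of bounded factors. A factor $w_{y_K}$ can be replaced by $1$ at cost $o(1)$, provided that each other factor omits some coordinate of $K$. To see this, fix the coordinates outside $K$ and group the other factors by an omitted coordinate.

Expand $\sum_y\Lambda_y\Phi(y)^2/(nq^k)$ into $D^2$ such averages, indexed by pairs $(I,J)$. In each one, remove all factors $w_{y_K}$ with $K\ne I,J$. For $I=J$, what remains is
$$\operatorname*{avg}_{T\in[q]^I}w_T\big(\phi_T-\bar F_I(T)\big)^2\le8,$$
because $w_T\psi_T^2\le2$ and $w_T\le2$. For $I\ne J$, what remains is
$$\operatorname*{avg}_y\,\big(F_I-w_{y_I}\bar F_I\big)\big(F_J-w_{y_J}\bar F_J\big).$$
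After expanding $\bar F_I$ and $\bar F_J$ into their summands, the two displayed factors $w$ can be removed as well. This leaves the average of $F_I^\circ F_J^\circ$, which vanishes on averaging over a coordinate in $I\setminus J$.

All these averages are bounded independently of $q$, so the exceptional event contributes $o(1)$. For large $q$ we conclude that $\mathbb E\sum_y\Lambda_y\Phi(y)^2\le9Dnq^k$. By Cauchy–Schwarz,
$$\mathbb E\sum_y\Lambda_y|\Phi(y)|\le3\sqrt D\,nq^k.\tag{9}$$

**Privacy forces a small score.** Condition on the biases. Then $\Phi(y)$ is a function of the output alone, and $|\Phi(y)|\le2D\cdot2^{m/2}$. For a Poisson variable, $\mathbb E[Nf(N)]=\Lambda\,\mathbb Ef(N+1)$. Increasing $N_y$ by one changes at most one history, so
$$\mathbb E\big[N_y|\Phi(y)|\big]\le\Lambda_y\big(e^\epsilon\,\mathbb E|\Phi(y)|+2\delta D2^{m/2}\big).$$
Sum over $y$, average over the biases, and use (9), $e^\epsilon+1<4$ and $\delta\le2^{-m}$:
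$$\mathbb E\sum_y(N_y-\Lambda_y)\Phi(y)\le12\sqrt D\,nq^k+2D2^{-m/2}nq^k\le0.07\,Dq^k.$$
For large $q$ this contradicts (8). ∎
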